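\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{The critical dimension of lugsail estimators\\ of time-average covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lugsail lag windows rise above 1 to counter negative bias, and the resulting covariance estimates can have negative eigenvalues. We determine when they do. For independent Gaussian data, every quadratic estimator loses positive definiteness at an explicit critical dimension $d$, with fluctuations of order at most $1+\sqrt d$, uniformly over estimators. For spectral variance and batch means estimators, the same transition holds for polynomially mixing processes with no independence or linearity assumed across coordinates. The over lugsail batch means estimator needs $8.88$ batches per dimension, where ordinary batch means needs one. We then find the largest critical dimension that any bias-offsetting quadratic estimator can have in a vector autoregression. At high correlation, such an estimator needs $\pi/(4-\pi)\approx3.66$ effective samples per dimension, and this constant is sharp.
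\end{abstract}

\section{Introduction}

The covariance of a sample mean in time series, steady-state simulation, and Markov chain Monte Carlo (MCMC) is governed by $\Sigma=\sum_s R(s)$, where $R(s)$ is the lag-$s$ covariance matrix of a $p$-dimensional process. Standard estimators of $\Sigma$ are too small under positive correlation. \citet{VF} correct this with lugsail lag windows, which subtract a multiple of a short-bandwidth estimator from a multiple of a long-bandwidth one. Confidence regions and effective sample sizes need the inverse or the determinant of the result, so it must be positive definite. A difference of two covariance matrices need not be. We ask in how many dimensions a lugsail estimator stays positive definite, and whether a better design could do more.

The conflict between bias correction and positivity is known in qualitative form. Windows that guarantee positive semidefinite estimates have order at most two \citep[see][]{Andrews}, and \citet{KF} point out that lugsail spectral windows take negative values. The usual response is to floor the eigenvalues \citep{Politis,VF}. For fixed $p$, consistency makes the floor inactive in the limit, but this says nothing about the run length that a given $p$ requires. In growing dimension, \citet{LR} and \citet{Deitmar} obtain Marchenko--Pastur laws for smoothed periodograms, which are positive semidefinite by construction.

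We give three results. The first attaches a number $d(A)$ to each symmetric matrix $A$. For an $n\times p$ standard Gaussian matrix $Z$, the matrix $Z^TAZ$ ceases to be positive definite at $p=d(A)+O_P(1+\sqrt{d(A)})$, with no condition on $A$. Geometrically, this is the dimension at which a random subspace first meets the cone $\{w:w^TAw\le0\}$. The escape theorem of \citet{Gordon} treats one side of such transitions, and \citet{ALMT} treat both sides for convex cones. Quadratic cones are in general not convex. When the eigenvalues of $A$ have a well-behaved limit, the location can be read off from classical formulas for the spectral edge \citep{MP,SC}. The two-sided bounds of \citet{BCSV} cover general Gaussian matrices, with errors that depend on the covariance of the entries and on the ambient dimension. We need a bound that is uniform in $A$, because we later optimize over all estimators.

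The second result carries the transition over to dependent, non-Gaussian data, using the universality principle of \citet{BV}. It gives the limit of the smallest eigenvalue of spectral variance (SV) and batch means (BM) estimators with bandwidth $b$ when $p$ is proportional to $n/b$. With the common choice $b=n^{1/2}$, the over lugsail BM estimator needs a run about 79 times as long as ordinary BM before it becomes positive definite.

The third result shows that part of this cost is unavoidable. In a Gaussian vector autoregression, consider all quadratic estimators whose relative bias does not decrease when the correlation rises from $\rho_0$ to $\rho$. Their largest critical dimension at $\rho_0$ is asymptotically
\[
n\left\{1-\frac{8(1+\rho)}{\pi^2\rho}\arctan^2\!\sqrt\rho\right\},
\]
and it is approached by estimators of lugsail form. We close with a non-quadratic modification that is positive definite whenever its two ingredients are. The longer proofs are in the appendix.

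\section{The critical dimension}\label{sec:critical}

Let $\{Y_t\}$ be a stationary $p$-dimensional process with mean $\mu$, summable autocovariances, and $\Sigma\succ0$. Let $Y$ be the $n\times p$ matrix with rows $Y_t^T$. A \emph{quadratic estimator} is
\[
\hat\Sigma_A=Y^TAY,
\]
where $A$ is a nonrandom symmetric matrix with $A\one=0$. SV, BM, and overlapping BM estimators are of this form, as are their lugsail versions. We write $M=I-\one\one^T/n$ for the centering matrix, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Constants $C$ may change from line to line and do not depend on $n$.

For any symmetric $n\times n$ matrix $A$, let $\Theta(A)=\{\theta\ge0:I+\theta A\succ0\}$ and define
\[
\Phi_A(\theta)=\tr\{\theta A(I+\theta A)^{-1}\}=n-\tr(I+\theta A)^{-1},
\qquad d(A)=\sup_{\theta\in\Theta(A)}\Phi_A(\theta).
\]
We call $d(A)$ the \emph{critical dimension}. It is unchanged by positive rescaling of $A$, is nondecreasing in the Loewner order, and equals the rank when $A\succeq0$. The function $\Phi_A$ is concave with slope $\tr A$ at zero, so $d(A)=0$ exactly when $\tr A\le0$.

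Let $z_1,z_2,\dots$ be independent $N_n(0,I)$ vectors. Let $D(A)$ be the largest $p$ for which $(z_i^TAz_j)_{i,j\le p}$ is positive definite, with $D(A)=0$ if there is none.

\begin{theorem}\label{thm:gauss}
There is an absolute constant $C$ such that, for every $n$ and every symmetric $n\times n$ matrix $A$,
\[
\E|D(A)-d(A)|\le C\bigl(1+\sqrt{d(A)}\bigr).
\]
\end{theorem}

For independent Gaussian observations, $\Pr(\hat\Sigma_A\succ0)=\Pr(D(A)\ge p)$. Write $d=d(A)$. By Markov's inequality, this probability is within $C(1+\sqrt d)/|p-d|$ of one if $p<d$, and of zero if $p>d$.

\begin{remark}
The order $\sqrt d$ cannot be improved. Take $A=N^{-1}I_N\oplus(-1/m)$ with $m>1$ and let $N\to\infty$. Then $d(A)\to(\sqrt m-1)^2$, while $D(A)$ converges in law to the number of partial sums of independent $\chi_1^2$ variables that lie below $m$. This count fluctuates on the scale $\sqrt m$.
\end{remark}

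We now allow general processes, whose law and dimension may depend on $n$. Let $X_t=\Sigma^{-1/2}(Y_t-\mu)$, and let
\[
\beta(m)=\E\sup_{B\in\sigma(Y_t:\,t\ge m)}|\Pr(B\mid Y_t,\,t\le0)-\Pr(B)|
\]
be the $\beta$-mixing coefficient. The sequence $b=b_n$ is the bandwidth or batch size.

\begin{assumption}\label{ass:process}
The process is strictly stationary, $b\log n/n\to0$, and $pb/n\to\gamma\in(0,\infty)$. For some $\kappa\ge2$ and some positive integers $m=o(b)$:
\begin{itemize}
\item[(a)] $\sup_\omega\|\sum_s\E(X_0X_s^T)e^{is\omega}\|\le C$, and $\sup_{\ell\ge m}\|\Var(\ell^{-1/2}\sum_{t=1}^\ell X_t)-I\|\to0$;
\item[(b)] $n\beta(m)/m\to0$;
\item[(c)] $m(\log n)^4\,n^{1/\kappa-1/2}(\E\|X_1\|^\kappa)^{1/\kappa}\to0$.
\end{itemize}
\end{assumption}

\begin{remark}
Suppose that $\sup_{\|u\|=1}\E|u^TX_1|^\kappa\le C$, $\beta(s)\le Cs^{-\xi}$, and $b\asymp n^\nu$ with $\nu<1$. Then (a)--(c) hold if
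\[
\frac1\kappa+\frac1{1+\xi}<\frac\nu2 .
\]
Indeed, take $m=\lceil n^{1/(1+\xi)}\log n\rceil$. Jensen's inequality gives $\E\|X_1\|^\kappa\le Cp^{\kappa/2}$, and Davydov's covariance inequality gives the summable bound $\|\E X_0X_s^T\|\le Cs^{-\xi(1-2/\kappa)}$. Under geometric mixing with $b\asymp n^{1/2}$, any $\kappa>4$ suffices.
\end{remark}

The next assumption says that the estimator averages over stretches of length about $b$. We verify it for SV and BM estimators below.

\begin{assumption}\label{ass:A}
There are weights $w_U\ge0$ on the intervals $U\subseteq\{1,\dots,n\}$ such that $-\bar A\preceq A\preceq\bar A$, where $\bar A=n^{-1}\sum_Uw_U\one_U\one_U^T$, and
\[
\max_t\sum_{U\ni t}w_U\le C,\qquad \max_t\sum_{U\ni t}w_U|U|\le Cb,\qquad \sum_Uw_U\le Cn/b .
\]
\end{assumption}

\begin{theorem}\label{thm:mixing}
Define $\lambda(A,p)=\sup_{0<\theta\in\Theta(A)}\{\Phi_A(\theta)-p\}/\theta$. Under Assumptions~\ref{ass:process} and~\ref{ass:A},
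\[
\lambda_{\min}\bigl(\Sigma^{-1/2}\hat\Sigma_A\Sigma^{-1/2}\bigr)-\lambda(A,p)\to0\quad\text{in probability.}
\]
\end{theorem}

Note that $\lambda(A,p)>0$ exactly when $p<d(A)$.

\section{Spectral variance estimators}

Let $k$ be a continuous even lag window with $k(0)=1$, and let $K(\omega)=\int k(x)e^{-i\omega x}dx$. The SV estimator $\dot\Sigma_{k,b}$ is the quadratic estimator with
\[
A=n^{-1}M\bigl[k((s-t)/b)\bigr]_{s,t\le n}M .
\]
For $r>1$ and $0<c<1$, the lugsail version of $k$ is $\{k(x)-ck(rx)\}/(1-c)$.

\begin{theorem}\label{thm:sv}
Suppose that $|k(x)|\le C/(1+x^2)$, $|K(\omega)|\le C/(1+\omega^2)$, and $\min K<0$. For $0<s<s_*=1/|\min K|$, let
\[
\phi_k(s)=\frac1{2\pi}\int_{-\infty}^\infty\frac{sK(\omega)}{1+sK(\omega)}\,d\omega,
\qquad \gamma_k=\sup_{0<s<s_*}\phi_k(s)\in(0,s_*].
\]
Under Assumption~\ref{ass:process},
\[
\lambda_{\min}\bigl(\Sigma^{-1/2}\dot\Sigma_{k,b}\Sigma^{-1/2}\bigr)\to\sup_{0<s<s_*}\frac{\phi_k(s)-\gamma}{s}\quad\text{in probability.}
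\]
In particular, $\Pr(\dot\Sigma_{k,b}\succ0)$ tends to $1$ if $\gamma<\gamma_k$ and to $0$ if $\gamma>\gamma_k$.
\end{theorem}

The decay conditions hold for the Bartlett, Tukey--Hanning, and quadratic spectral windows and for all their lugsail versions. If $K\ge0$, then $k$ is the characteristic function of a nondegenerate law. Hence $\min K<0$ whenever $k$ exceeds 1 somewhere or $1-k(x)=o(x^2)$ at zero. This covers the zero and over lugsail versions of all three windows.

\section{Batch means estimators}

Let $n=ab$ with $a\ge2$, and let $r\ge2$ be a fixed integer dividing $b$. Write $\hat\Sigma_b$ for the BM estimator with batch size $b$. For $0<c<1$, the lugsail BM estimator is
\[
\hat\Sigma_L=\frac1{1-c}\hat\Sigma_b-\frac c{1-c}\hat\Sigma_{b/r}.
\]

\begin{theorem}\label{thm:bm}
With $\varphi=(a-1)/(ra-1)$, the critical dimension of $\hat\Sigma_L$ is
\[
(a-1)\left(\sqrt{1-c\varphi}-\sqrt{c(1-\varphi)}\right)^2 .
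\]
Let $\gamma_{r,c}=\bigl(\sqrt{r-c}-\sqrt{c(r-1)}\bigr)^2/r$. Under Assumption~\ref{ass:process}, $\Pr(\hat\Sigma_L\succ0)$ tends to $1$ if $\gamma<\gamma_{r,c}$ and to $0$ if $\gamma>\gamma_{r,c}$. The same limits hold if the estimator uses $c_n\to c$.
\end{theorem}

For independent Gaussian data, $\hat\Sigma_L$ is a difference of independent Wishart matrices. In that case the threshold also follows from the theory of the largest root in multivariate analysis of variance \citep{Wachter,Johnstone}. Theorem~\ref{thm:bm} needs neither normality nor independence.

\begin{remark}
Positive definiteness passes to principal submatrices. The negative conclusions of Theorems~\ref{thm:sv} and~\ref{thm:bm} therefore need Assumption~\ref{ass:process} only for a large enough subvector of $Y_t$. A few slow coordinates may force a large $b$, and the fast coordinates alone can then make the estimate indefinite.
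\end{remark}

\section{The cost of offsetting bias}

We now optimize over all quadratic estimators. Consider the stationary vector autoregression
\begin{equation}\label{eq:var}
Y_t-\mu=\rho(Y_{t-1}-\mu)+\epsilon_t,\qquad \epsilon_t\overset{\text{iid}}\sim N_p(0,\Omega),\qquad \Omega\succ0,\quad 0\le\rho<1,
\end{equation}
which is also the time series example of \citet{VF}. Let $\Lambda_\rho$ be the $n\times n$ matrix with entries $\rho^{|s-t|}(1-\rho)/(1+\rho)$. Then $Y-\one\mu^T$ has the law of $\Lambda_\rho^{1/2}Z\Sigma^{1/2}$. The relative bias and the critical dimension of $\hat\Sigma_A$ are therefore
\[
B_A(\rho)=\tr(A\Lambda_\rho)-1,\qquad d_\rho(A)=d\bigl(\Lambda_\rho^{1/2}A\Lambda_\rho^{1/2}\bigr).
\]
That is, $\E\hat\Sigma_A=\{1+B_A(\rho)\}\Sigma$, and Theorem~\ref{thm:gauss} places the transition at $d_\rho(A)$ for every $n$ and $\rho$.

For $\rho_0<\rho$, say that $\hat\Sigma_A$ \emph{offsets bias from $\rho_0$ to $\rho$} if $B_A(\rho)\ge B_A(\rho_0)$. This holds, for instance, if the estimator is unbiased at $\rho_0$ and not negatively biased at $\rho$. Inflating an estimator by a constant factor has no effect on the property. It is what lugsail windows are built to achieve: Theorem~4 of \citet{VF} gives, for $\hat\Sigma_L$,
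\[
B_A(\rho)=\frac{rc-1}{1-c}\cdot\frac{2\rho}{(1-\rho^2)\,b}+o(1/b),
\]
whose leading term increases with $\rho$ when $rc>1$.

\begin{theorem}\label{thm:barrier}
Let $0\le\rho_0<\rho<1$, and define
\[
\delta(\rho)=1-\frac{8(1+\rho)}{\pi^2\rho}\arctan^2\!\sqrt\rho .
\]
\begin{itemize}
\item[(a)] For every $n$, each quadratic estimator that offsets bias from $\rho_0$ to $\rho$ satisfies
\[
d_{\rho_0}(A)\le n\delta(\rho)+1 .
\]
\item[(b)] For every $\varepsilon>0$, there is a sequence of quadratic estimators with $\liminf d_{\rho_0}(A)/n\ge\delta(\rho)-\varepsilon$, such that $B_A(\rho_0)\to0$ and $B_A(\rho')$ has a positive limit for every $\rho'\in(\rho_0,\rho]$.
\end{itemize}
\end{theorem}

Suppose the data follow \eqref{eq:var} with coefficient $\rho_0$, and $p\ge(1+\varepsilon)n\delta(\rho)$. By Theorems~\ref{thm:gauss} and~\ref{thm:barrier}, the probability of a positive definite estimate is $O(n^{-1/2})$, uniformly over all quadratic estimators that offset bias from $\rho_0$ to $\rho$.

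Writing $\sqrt\rho=\tan\psi$ gives $\delta(\rho)=1-8\psi^2/(\pi^2\sin^2\psi)$, so $\delta$ decreases from $1-8/\pi^2$ to $0$. An estimator that offsets bias from $\rho_0>0$ to any higher correlation thus has critical dimension at most $n\delta(\rho_0)+1$. The effective sample size in \eqref{eq:var} is $\mathrm{ESS}_\rho=n(1-\rho)/(1+\rho)=n\cos2\psi$, and
\[
\lim_{\rho\to1}\frac{\mathrm{ESS}_\rho}{n\delta(\rho)}=\frac\pi{4-\pi}\approx3.66 .
\]

The estimators in (b) prewhiten at $\rho_0$, in the manner of \citet{AM}, and then apply lag weights $\{k_0(s)-c\,1(s=0)\}/(1-c)$, where $k_0$ is a positive definite sequence. This is the limit $r=\infty$ of the lugsail construction. They establish sharpness, and we do not claim that they have small mean squared error.

\section{Practical considerations}

Table~\ref{tab:bm} evaluates Theorem~\ref{thm:bm} at the settings recommended by \citet{VF}. Their adapt lugsail has the same limit as the zero lugsail. With $p=50$ and $b=n^{1/2}$, the first-order threshold for a rapidly mixing process is about $2\times10^5$ iterations for the over lugsail, against $2500$ for ordinary BM.

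\begin{table}[htb]
\centering
\caption{First-order requirements for a positive definite BM estimate.}\label{tab:bm}
\begin{tabular}{|l|cc|c|c|c|}
\hline
Estimator & $r$ & $c$ & Threshold for $p/a$ & Batches & $n$ when $b=n^{1/2}$\\ \hline
Original & -- & -- & $1$ & $p$ & $p^2$\\
Zero lugsail & 2 & $1/2$ & $1-\sqrt3/2$ & $7.46\,p$ & $55.7\,p^2$\\
Over lugsail & 3 & $1/2$ & $(7-2\sqrt{10})/6$ & $8.88\,p$ & $78.9\,p^2$\\ \hline
\end{tabular}
\end{table}

When $p$ exceeds the threshold, an eigenvalue floor is active with probability tending to one. The determinant, and with it the estimated effective sample size, then depends on the floor that the user chose. An alternative is to extrapolate on the multiplicative scale, as \citet{TS} did for density estimates. For positive definite $S_1=\hat\Sigma_b$ and $S_2=\hat\Sigma_{b/r}$, or their SV counterparts, define
\[
\hat\Sigma_G=S_2^{1/2}\bigl(S_2^{-1/2}S_1S_2^{-1/2}\bigr)^{1/(1-c)}S_2^{1/2}.
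\]
For $c=1/2$ this is $S_1S_2^{-1}S_1$.

\begin{proposition}
The matrix $\hat\Sigma_G$ is positive definite, and $\hat\Sigma_G\succeq\hat\Sigma_L$. If $p$ is fixed and $S_1,S_2$ are consistent, then $\hat\Sigma_G-\hat\Sigma_L=O_P(\|S_1-S_2\|^2)$.
\end{proposition}

\begin{proof}
The function $F(x)=x^{1/(1-c)}-1-(x-1)/(1-c)$ is nonnegative for $x>0$ and is $O((x-1)^2)$ near 1. The claims follow from $\hat\Sigma_G-\hat\Sigma_L=S_2^{1/2}F(S_2^{-1/2}S_1S_2^{-1/2})S_2^{1/2}$.
\end{proof}

Thus $\hat\Sigma_G$ is at least as conservative as the lugsail estimator in every direction, and it needs no floor.

\section{Discussion}

Offsetting negative bias with a quadratic estimator limits the dimension in which the estimate can be used, and Theorem~\ref{thm:barrier} gives the exact limit in the autoregressive model. Theorems~\ref{thm:sv} and~\ref{thm:bm} turn this into a constraint on bandwidth selection, namely $b<\gamma_kn/p$ or $b<\gamma_{r,c}n/p$.

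Our results treat nonrandom bandwidths, and Theorem~\ref{thm:mixing} requires mixing on a time scale shorter than $b$. When the correlation time is comparable to $b$, we locate the transition only for Gaussian models of the separable form \eqref{eq:var}. Positive definiteness is also only a minimal requirement. When $p$ is proportional to $n/b$, the calibration of confidence regions, including those based on $\hat\Sigma_G$, needs separate study.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:gauss}}

We run Gaussian elimination on $(z_i^TAz_j)$ and show that each step lowers the critical dimension by about one. Following the trace of a resolvent through rank-one updates is the idea of the barrier method \citep{BSS,SV}. Here the parameter $\theta$ is optimized again at every step, which gives bounds in both directions. All constants in this section are absolute.

We use two facts about $z\sim N_n(0,I)$, whose coordinates are denoted $z_i$ in the two lemmas below. If $\xi=\sum\mu_i(z_i^2-1)$ and $s^2=\Var\,\xi=2\sum\mu_i^2$, then
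\begin{equation}\label{eq:centered}
\E\xi^4\le15s^4,\qquad\Pr(\xi\le-s/16)\ge1/256 .
\end{equation}
For the second bound, H\"older's inequality gives $\E\xi_-=\E|\xi|/2\ge s/8$, and the Paley--Zygmund inequality applies. If $\xi=\sum\mu_iz_i^2$ with $\mu_i\ge0$, then the Minkowski and Paley--Zygmund inequalities give
\begin{equation}\label{eq:positive}
\E\xi^2\le3(\E\xi)^2,\qquad\E\xi^4\le105(\E\xi)^4,\qquad\Pr(\xi\ge\E\xi/2)\ge1/12 .
\end{equation}

Call $A$ \emph{proper} if $\tr A>0$ and $A$ has a negative eigenvalue. Then $\Phi=\Phi_A$ has a unique maximizer, which is positive. After a rotation and a rescaling, $A=\mathrm{diag}(\alpha_i)$ and the maximizer is $\theta=1$. Put $d=d(A)$ and
\[
e_i(\theta)=\frac{\theta\alpha_i}{1+\theta\alpha_i},\quad e_i=e_i(1),\quad
h(\theta)=\sum_ie_i(\theta)z_i^2,\quad q(\theta)=\sum_ie_i(\theta)^2z_i^2 .
\]
Since $\theta e_i'(\theta)=e_i(\theta)\{1-e_i(\theta)\}$ and $\Phi'(1)=0$,
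\begin{equation}\label{eq:stationary}
\sum_ie_i=\sum_ie_i^2=d,\qquad\text{so that}\quad|e_i|\le\sqrt d .
\end{equation}
For every real $\theta$ with $I+\theta A\succ0$, completing the square gives
\begin{equation}\label{eq:square}
e_i(\theta)=e_i^2+\theta e_i(1-e_i)-\frac{\{e_i(\theta)-e_i\}^2}{1-e_i(\theta)},
\qquad
d-\Phi(\theta)=\sum_i\frac{\{e_i(\theta)-e_i\}^2}{1-e_i(\theta)} .
\end{equation}
Both $|e_i(\theta)|$ and $q(\theta)$ are nondecreasing on $\Theta(A)$. In particular,
\begin{equation}\label{eq:gap}
\|e(\theta)-e\|^2\le(1+\sqrt d)\{d-\Phi(\theta)\},\qquad0\le\theta\le1 .
\end{equation}

\begin{lemma}\label{lem:H}
Let $A$ be proper and $H=\max\{d,\sup_{\theta\in\Theta(A)}h(\theta)\}$. Then $\E(H-d)^2\le C(1+d)$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$, let $H_\varepsilon(z)$ be the maximum of $h(\theta)+\varepsilon\Phi(\theta)$ over the bounded open interval $\{\theta\in\mathbb R:I+\theta A\succ0\}$. The objective has negative second derivative and tends to $-\infty$ at both ends. Its maximizer $\hat\theta$ is therefore a smooth function of $z$. Stationarity gives
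\[
H_\varepsilon=\sum_ie_i(\hat\theta)^2(z_i^2+\varepsilon),\qquad\partial_iH_\varepsilon=2e_i(\hat\theta)z_i,
\]
so $\|\nabla H_\varepsilon\|^2\le4H_\varepsilon$. Also $H_\varepsilon\le\|z\|^2+n\varepsilon$, so $e_i(\hat\theta)$ grows at most linearly in $\|z\|$. Implicit differentiation gives
\[
z_ie_i'(\hat\theta)\,\partial_i\hat\theta
=\frac{z_i^2\alpha_i^2(1+\hat\theta\alpha_i)^{-4}}{\sum_j(z_j^2+\varepsilon)\alpha_j^2(1+\hat\theta\alpha_j)^{-3}} .
\]
These terms are nonnegative, and their sum is at most $\max_j\{1-e_j(\hat\theta)\}$. Gaussian integration by parts is thus justified, and
\[
\E h(\hat\theta)=\E\sum_i\partial_i\{e_i(\hat\theta)z_i\}\le1+\E\max_j\sum_{i\ne j}e_i(\hat\theta).
\]
By \eqref{eq:stationary}, \eqref{eq:square}, and $-\hat\theta\alpha_j<1$,
\[
\sum_{i\ne j}e_i(\hat\theta)\le d-e_j^2-\hat\theta\alpha_j(1-e_j)^2\le d+1-2e_j\le d+1+2\sqrt d .
\]
Since $\Phi\le d$ and $H_\varepsilon\ge h(1)$, we obtain $d\le\E H_\varepsilon\le(1+\varepsilon)d+2\sqrt d+2$. The Gaussian Poincar\'e inequality gives $\Var H_\varepsilon\le4\E H_\varepsilon$. Hence $\limsup_{\varepsilon\to0}\E(H_\varepsilon-d)^2\le C(1+d)$. Finally, $(H-d)^2\le\liminf_{\varepsilon\to0}(H_\varepsilon-d)^2$, and Fatou's lemma completes the proof.
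\end{proof}

Say that an elimination step \emph{succeeds} if $z^TAz>0$. In that case put
\[
A'=A-\frac{Azz^TA}{z^TAz},\qquad\Delta=d(A)-d(A').
\]
If the step fails, put $\Delta=d(A)$. Since $A'\preceq A$, we always have $0\le\Delta\le d(A)$.

\begin{lemma}\label{lem:step}
There are constants $C,c_0,d_0>0$ such that, for every symmetric $A$ with $d=d(A)$:
\begin{itemize}
\item[(i)] $\E\Delta^2\le C$ and $|\E\Delta-1|\le C(1+d)^{-1/2}$;
\item[(ii)] the step fails with probability at least $c_0$ if $d\le d_0$, and $\E\Delta\ge c_0$ if $d>d_0$.
\end{itemize}
\end{lemma}

\begin{proof}
We will take $d_0\le1/4$. If $\tr A\le0$, then $d=\Delta=0$, and (ii) follows from \eqref{eq:centered}. If $A\succeq0$ is nonzero, then $d\ge1$ and the rank drops by one almost surely, so $\Delta=1$. It remains to treat proper $A$, normalized as above.

On success, the Sherman--Morrison formula shows that a positive $\theta\in\Theta(A)$ lies in $\Theta(A')$ exactly when $h(\theta)>0$, and that then
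\begin{equation}\label{eq:update}
\Phi_{A'}(\theta)=\Phi(\theta)-q(\theta)/h(\theta).
\end{equation}
Part (i) is trivial for $d<1$, so let $d\ge1$ while proving it.

\emph{Upper bounds.} Write $h=h(1)$ and $q=q(1)$. Then $\E h=\E q=d$ and $\Var\,h=2d$. By \eqref{eq:centered}, $\Pr(h\le d/2)\le C/d^2$. Since $\alpha_i\ge e_i$, the step succeeds when $h>d/2$, and \eqref{eq:update} then gives
\[
\Delta\le\frac qh\le\min\left\{\frac{2q}d,\ \frac qd+\frac{2q|h-d|}{d^2}\right\}.
\]
Otherwise $\Delta\le d$. By \eqref{eq:positive} and the Cauchy--Schwarz inequality, $\E\Delta^2\le C$ and $\E\Delta\le1+Cd^{-1/2}$.

\emph{Lower bound.} For every $d>0$,
\begin{equation}\label{eq:lower}
\Delta\ge\min_{0\le\theta\le1}\{d-\Phi(\theta)+q(\theta)/H\}.
\end{equation}
On success this follows from \eqref{eq:update}, because the expression in braces is nondecreasing for $\theta\ge1$. On failure, $\Delta$ equals its value at $\theta=0$.

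For $x\ge0$, let $\theta_x\in[0,1]$ solve $d-\Phi(\theta_x)=\min(x,d)$. Put $Q_x=\{q(1)-q(\theta_x)\}/d$ and $\eta=(1+\sqrt d)/d$. Then $Q_x$ is a nonnegative quadratic form that is nondecreasing in $x$. By \eqref{eq:gap},
\[
\E Q_x\le2\|e\|\,\|e-e(\theta_x)\|/d\le2\sqrt{x\eta}.
\]
Using $(y-x)_+\le y^4/x^3$ and \eqref{eq:positive},
\[
\E\sup_{x\ge0}(Q_x-x)\le\E Q_\eta+\sum_{j\ge0}\E\bigl(Q_{2^{j+1}\eta}-2^j\eta\bigr)_+\le2\eta+C\eta\sum_{j\ge0}2^{-j}\le Cd^{-1/2}.
\]
Since $H\ge d$, inequality \eqref{eq:lower} implies
\[
\Delta\ge\frac qH-\sup_{x\ge0}(Q_x-x)\ge\frac qd-\frac{q(H-d)}{d^2}-\sup_{x\ge0}(Q_x-x).
\]
Lemma~\ref{lem:H} and the Cauchy--Schwarz inequality now give $\E\Delta\ge1-Cd^{-1/2}$. This proves (i).

\emph{Part (ii).} If $d\le1/4$, then $|e_i|\le1/2$. From $\alpha_i=e_i/(1-e_i)=e_i+e_i^2/(1-e_i)$ we get $\tr A\le3d$ and $\Var(z^TAz)\ge8d/9$. For $d\le d_0$ with $d_0$ small enough, \eqref{eq:centered} shows that the step fails with probability at least $1/256$.

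By (i), there is $d_1$ such that $\E\Delta\ge1/2$ for $d>d_1$. For $d_0<d\le d_1$, take $x=d/\{4(1+\sqrt d)\}$. Then \eqref{eq:gap} gives $\E q(\theta_x)\ge d/4$, so $q(\theta_x)\ge d/8$ with probability at least $1/12$. By Lemma~\ref{lem:H}, $\Pr(H>C)\le1/24$ for a large constant $C$. Finally, \eqref{eq:lower} gives $\Delta\ge\min\{x,q(\theta_x)/H\}$. This is bounded below by a positive constant with probability at least $1/24$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Start from $A_0=A$ and apply the step to $A_j$ with the vector $z_{j+1}$, until the first failure. After a success, the Schur complement of the first entry of $(z_i^TA_jz_l)_{i,l>j}$ is $(z_i^TA_{j+1}z_l)_{i,l>j+1}$. The total number of steps is therefore $N=D(A)+1\le n+1$. Write $d_j=d(A_j)$ and $\Delta_j$ for the decrements, so that $\sum_{j<N}\Delta_j=d$. Let $\E_j$ denote expectation given $z_1,\dots,z_j$.

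Put $V_j=1+\sqrt{d_j}$ for $j<N$, and $V_N=0$. Then $V_j-V_{j+1}$ is nonnegative, is at least 1 on failure, and is at least $\Delta_j/(2\sqrt{d_j})$ when $d_j>0$. Lemma~\ref{lem:step}(ii) gives $\E_j(V_j-V_{j+1})\ge(c_0/2)(1+d_j)^{-1/2}$ on $\{j<N\}$. Summing,
\[
\E\sum_{j<N}(1+d_j)^{-1/2}\le C(1+\sqrt d).
\]
Since $d_j\le d$, this also gives $\E N\le C(1+d)$. Now write
\[
d-N=\sum_{j<N}(\Delta_j-\E_j\Delta_j)+\sum_{j<N}(\E_j\Delta_j-1).
\]
By Lemma~\ref{lem:step}(i), the first sum is a stopped martingale with second moment at most $C\E N$, and the second has expected absolute value at most $C(1+\sqrt d)$. The theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:mixing}}

We use the spectrum universality theorem for unbounded summands of \citet[Section 2.2.1]{BV}. Let $G=G_0+\sum_{j\ge1}G_j$ be a symmetric $N\times N$ matrix, with $G_0$ nonrandom and the $G_j$ independent and centered. Let $\tilde G$ be Gaussian with the same mean and covariance, coupled with $G$ in any way. Put
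\[
\sigma^2=\|\E(G-G_0)^2\|,\quad
\sigma_*^2=\sup_{\|v\|=\|w\|=1}\E|\langle v,(G-G_0)w\rangle|^2,\quad
\bar\zeta^2=\E\max_{j\ge1}\|G_j\|^2 .
\]
For $y\ge0$ and $\zeta\ge(\bar\zeta\sigma)^{1/2}+2^{1/2}\bar\zeta$, the Hausdorff distance $d_H$ between the two spectra satisfies
\[
\Pr\Bigl\{d_H>C\bigl(\sigma_*y^{1/2}+\zeta^{1/3}\sigma^{2/3}y^{2/3}+\zeta y\bigr),\ \max_{j\ge1}\|G_j\|\le\zeta\Bigr\}\le Ne^{-y}.
\]
Taking $y=2\log n$ and $\zeta=C\bar\zeta^{1/2}$ shows that $d_H\to0$ in probability whenever
\begin{equation}\label{eq:bv}
N=O(n),\qquad\sigma=O(1),\qquad\sigma_*^2\log n\to0,\qquad\bar\zeta(\log n)^4\to0 .
\end{equation}

Let $X$ have rows $X_t^T$. Since $A\one=0$, the matrix in the theorem is $X^TAX$. Choose integers $\ell$ with $\ell/m\to\infty$ so slowly that $\ell=o(b)$ and Assumption~\ref{ass:process}(c) holds with $\ell$ in place of $m$.

\emph{Step 1: independent blocks.} Let $F$ be a nonrandom $2n\times n$ matrix with columns $f_t$ such that
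\begin{equation}\label{eq:F}
\max_t\|f_t\|^2\le C/n,\qquad\|F\|^2\le Cb/n .
\end{equation}
Suppose first that $f_t=0$ outside a union of blocks of length at most $\ell$, separated by gaps of length at least $m$. By the coupling lemma of \citet{Berbee}, these blocks of $X$ agree with independent copies except on an event of probability at most $(n/m+1)\beta(m)\to0$. Outside that event, $FX=W=\sum_jW_j$, where the $W_j$ are the independent contributions of the blocks.

Let $\tilde W$ be centered Gaussian with the covariance of $W$. By Assumption~\ref{ass:process}(a), this covariance is at most $C$ times that of $FZ$. Jensen's inequality, Chevet's bound $\E\|FZ\|\le\|F\|_F+\sqrt p\|F\|$, and the Poincar\'e inequality give
\[
\E\|\tilde W\|^2\le C\,\E\|FZ\|^2\le C(\|F\|_F^2+p\|F\|^2)=O(1).
\]
For any nonrandom symmetric $G_0$, the matrix $G_0+\left(\begin{smallmatrix}0&W^T\\W&0\end{smallmatrix}\right)$ satisfies \eqref{eq:bv}. Indeed, $\sigma^2\le\E\|\tilde W\|^2$, $\sigma_*^2\le C\|F\|^2$, and
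\[
\bar\zeta\le\Bigl(\sum_j\E\|W_j\|^\kappa\Bigr)^{1/\kappa}\le C\ell\,n^{1/\kappa-1/2}(\E\|X_1\|^\kappa)^{1/\kappa}.
\]
Taking $G_0=0$ gives $\|W\|=\|\tilde W\|+o_P(1)$. Any $F$ satisfying \eqref{eq:F} is a sum of two matrices of the above kind, supported on alternate blocks of length $m$. Hence, for every such $F$,
\begin{equation}\label{eq:norm}
\|FX\|=O_P\bigl(\|F\|_F+\sqrt p\|F\|\bigr)+o_P(1).
\end{equation}

\emph{Step 2: reduction to block sums.} Now let $F$ stack the square roots of $(\bar A+A)/2$ and $(\bar A-A)/2$, and let $J=I_n\oplus(-I_n)$. Then $A=F^TJF$ and $\bar A=F^TF$. Assumption~\ref{ass:A} bounds the diagonal and the row sums of $\bar A$, so \eqref{eq:F} holds.

Place as many blocks of length $\ell$ as possible in $\{1,\dots,n\}$, separated by gaps of length $m$. Let $\Pi$ be the orthogonal projection onto the span of their indicators. Both $F\Pi$ and $F(I-\Pi)$ satisfy \eqref{eq:F}. For an interval $U$, let $U^*$ be what remains after deleting the blocks contained in $U$. Then $(I-\Pi)\one_U=(I-\Pi)\one_{U^*}$ and $|U^*|\le C(\ell+m|U|/\ell)$. Therefore
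\[
\|F(I-\Pi)\|_F^2\le\frac1n\sum_Uw_U|U^*|\le C\Bigl(\frac\ell b+\frac m\ell\Bigr)\to0 .
\]
For a unit vector $v$ with $\Pi v=0$, the Cauchy--Schwarz inequality gives
\[
\|Fv\|^2=\frac1n\sum_Uw_U(v^T\one_{U^*})^2\le\frac1n\sum_tv_t^2\sum_{U\ni t}w_U|U^*|\le\frac{Cb}n\Bigl(\frac\ell b+\frac m\ell\Bigr).
\]
By \eqref{eq:norm}, $\|F(I-\Pi)X\|=o_P(1)$ and $\|FX\|=O_P(1)$. Let $W$ be the independent-block version of $F\Pi X$. We may take $\tilde W=F\Pi ZV^{1/2}$, where $V=\Var(\ell^{-1/2}\sum_{t\le\ell}X_t)$. Since $\|V-I\|\to0$, Chevet's bound gives $\|\tilde W-FZ\|=o_P(1)$. In operator norm, then,
\begin{equation}\label{eq:reduce}
X^TAX=W^TJW+o_P(1),\qquad Z^TAZ=\tilde W^TJ\tilde W+o_P(1).
\end{equation}

\emph{Step 3: linearization.} For real $x$, put
\[
G_x(W)=\begin{pmatrix}-xI&W^T\\W&-J\end{pmatrix}
=L^T\begin{pmatrix}W^TJW-xI&0\\0&-J\end{pmatrix}L,
\qquad L=\begin{pmatrix}I&0\\-JW&I\end{pmatrix}.
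\]
Work on the event $\|W\|,\|\tilde W\|\le B$, whose probability is close to one for large $B$. Here $\|L\|,\|L^{-1}\|\le1+B$. So the least singular value of $G_x(W)$ is within a factor $(1+B)^2$ of $\min\{1,\mathrm{dist}(x,\mathrm{spec}\,W^TJW)\}$, and likewise for $\tilde W$. By Step 1, for each fixed $x$, the least singular values of $G_x(W)$ and $G_x(\tilde W)$ differ by $o_P(1)$.

Apply this on a finite $\varepsilon$-net of $[-B^2,B^2]$, with $(1+B)^4\varepsilon<1$. Each eigenvalue of $W^TJW$ is then within $\{1+(1+B)^4\}\varepsilon+o_P(1)$ of an eigenvalue of $\tilde W^TJ\tilde W$, and conversely. Let $\varepsilon\to0$ and then $B\to\infty$. With \eqref{eq:reduce}, this gives $\lambda_{\min}(X^TAX)-\lambda_{\min}(Z^TAZ)=o_P(1)$.

\emph{Step 4: the Gaussian eigenvalue.} Write $\lambda=\lambda(A,p)$. We have $\Phi_A(\theta)\le\theta\tr\bar A\le C\theta$. At $\theta=1/(2\|\bar A\|)$ we also have $\Phi_A(\theta)\ge\Phi_{-\bar A}(\theta)\ge-2\theta\tr\bar A$ and $p/\theta\le C$. Hence $|\lambda|\le C$.

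Let $d_x=\sup_{\theta\in\Theta(A)}\{\Phi_A(\theta)-\theta x\}$ and $0<\varepsilon<1$. Any $\theta$ with $\{\Phi_A(\theta)-p\}/\theta\ge\lambda-\varepsilon/2$ satisfies $\theta\ge p/C$. On the other hand, every $\theta\in\Theta(A)$ satisfies $\Phi_A(\theta)-\theta(\lambda+\varepsilon)\le\min(p-\theta\varepsilon,C\theta)$. It follows that
\begin{equation}\label{eq:margin}
d_{\lambda-\varepsilon}\ge(1+\varepsilon/C)p,\qquad d_{\lambda+\varepsilon}\le(1-\varepsilon/C)p .
\end{equation}
For fixed $n$, consider $A_{x,N}=A\oplus(-x/N)I_N$. Its function $\Phi$ equals $\Phi_A(\theta)-\theta x/(1-\theta x/N)$, which is at most $\Phi_A(\theta)-\theta x$ and converges to it as $N\to\infty$. Thus $d(A_{x,N})\to d_x$. By the law of large numbers, the $p\times p$ Gaussian form built from $A_{x,N}$ converges to $Z^TAZ-xI$. Apply Theorem~\ref{thm:gauss} and Markov's inequality to $A_{\lambda\pm\varepsilon,N}$, and let $N\to\infty$. By \eqref{eq:margin},
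\[
\Pr\{|\lambda_{\min}(Z^TAZ)-\lambda|>\varepsilon\}\le\frac C{\varepsilon\sqrt p}\to0 .
\]
This completes the proof.\qed

\section{Proofs of Theorems~\ref{thm:sv} and~\ref{thm:bm}}

Put $\phi_n(s)=(b/n)\Phi_A(sn/b)$, with domain $[0,s_n)$. In both cases we show that $s_n$ has a finite positive limit $s_*$, and that $\phi_n(s)/s$ has a continuous limit $\phi(s)/s$ on $[0,s_*)$. Since $\phi_n(s)/s$ is nonincreasing, the convergence is locally uniform. Moreover, on $[s_1,s_n)$ the function $\{\phi_n(s)-pb/n\}/s$ exceeds its value at $s_1$ by at most $(pb/n)(1/s_1-1/s_n)$. Consequently,
\[
\lambda(A,p)\to\sup_{0<s<s_*}\{\phi(s)-\gamma\}/s .
\]
The limit is positive if $\gamma<\sup\phi$. It is negative if $\gamma>\sup\phi$, because $s_*<\infty$. By Theorem~\ref{thm:mixing}, it remains to verify Assumption~\ref{ass:A} and identify $\phi$.

\begin{proof}[Proof of Theorem~\ref{thm:sv}]
Fourier inversion and the bound on $K$ give
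\[
\pm\bigl[k((s-t)/b)\bigr]\preceq C\bigl[e^{-|s-t|/b}\bigr].
\]
Cut each of the $n-1$ gaps of $\{1,\dots,n\}$ independently with probability $1-e^{-1/b}$, and let $w_U$ be the probability that $U$ is one of the resulting cells. Then $[e^{-|s-t|/b}]=\sum_Uw_U\one_U\one_U^T$, and the three sums in Assumption~\ref{ass:A} are at most $1$, $1+2b$, and $1+n/b$. Centering preserves the assumption, since $M\bar AM\preceq2\bar A+2\|\bar A\|\one\one^T/n$. This adds weight $O(b/n)$ to the full interval.

Let $T=b^{-1}[k((s-t)/b)]$, so that $A=(b/n)MTM$. The matrix $T$ is the compression $P\mathcal LP$ of a convolution operator $\mathcal L$ on $\ell^2(\mathbb Z)$. By Poisson summation, the symbol of $\mathcal L$ is
\[
\sum_jK\bigl(b(\omega+2\pi j)\bigr)=K(b\omega)+O(b^{-2}),\qquad|\omega|\le\pi .
\]
The eigenvalues $\tau_i$ of $MTM$ therefore lie in $[\min K-o(1),\max K+o(1)]$. Next,
\[
\|(I-P)\mathcal LP\|_F^2\le b^{-2}\sum_s|s|k(s/b)^2=O(1).
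\]
Each term in the expansion of $P\mathcal L^jP-T^j$ contains both this factor and its transpose, so $\tr T^j=\tr P\mathcal L^jP+O(1)$. Also, $MTM-T$ has bounded norm and rank at most two. Hence
\[
\frac bn\sum_i\tau_i^j\to\frac1{2\pi}\int K(\omega)^jd\omega,\qquad j\ge1 .
\]
The measures $(b/n)\sum_i\tau_i^2\delta_{\tau_i}$ thus converge weakly to the image of $K^2d\omega/(2\pi)$ under $K$. It follows that $\min_i\tau_i\to\min K$, so $s_n\to s_*$. The identity $\tau/(1+s\tau)=\tau-s\tau^2/(1+s\tau)$ then gives $\phi=\phi_k$. Finally, $\phi_k$ is concave with slope $k(0)=1$ at zero, so $0<\gamma_k\le s_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bm}]
Let $P_b$ project onto the vectors that are constant on batches of size $b$ and orthogonal to $\one$. Then $\hat\Sigma_b=Y^TP_bY/(a-1)$, and $0\preceq P_b/(a-1)\preceq(2/n)\sum_U\one_U\one_U^T$, with the sum taken over batches. The same holds for $b/r$, which verifies Assumption~\ref{ass:A}.

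The batches are nested, so $A=uP_b-v(P_{b/r}-P_b)$ with
\[
u=\frac{1-c\varphi}{(1-c)(a-1)},\qquad v=\frac{c\varphi}{(1-c)(a-1)} .
\]
The two projections are mutually orthogonal and have ranks $n_1=a-1$ and $n_2=(r-1)a$. Thus
\[
\Phi_A(\theta)=\frac{n_1\theta u}{1+\theta u}-\frac{n_2\theta v}{1-\theta v}.
\]
The maximum occurs where $\sqrt{n_1u}/(1+\theta u)=\sqrt{n_2v}/(1-\theta v)$. It equals $(\sqrt{n_1u}-\sqrt{n_2v})^2/(u+v)$, which is the stated value. The quantities $au$, $av$, $n_1/a$, and $n_2/a$ have finite positive limits, also when $c_n\to c$. So $s_n$ and $\phi_n$ converge, and the same maximization gives $\sup\phi=\gamma_{r,c}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:barrier}}

Write $\langle f\rangle$ for the average of $f$ over $[-\pi,\pi]$, and $T_n(f)$ for the Toeplitz matrix with entries $\langle fe^{i(s-t)\omega}\rangle$. Then $\Lambda_\rho=T_n(f_\rho)$, where
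\[
f_\rho(\omega)=\frac{(1-\rho)^2}{|1-\rho e^{i\omega}|^2}=\frac1{1+\nu_\rho\sin^2(\omega/2)},\qquad\nu_\rho=\frac{4\rho}{(1-\rho)^2}.
\]
With $g_\rho=1-f_\rho$, direct calculation gives
\begin{equation}\label{eq:difference}
f_{\rho_0}-f_\rho=(1-\nu_{\rho_0}/\nu_\rho)\,g_\rho f_{\rho_0}.
\end{equation}
We have $\langle g_\rho\rangle=2\rho/(1+\rho)$, and the substitution $y=2\sqrt\rho\cos(\omega/2)/(1+\rho)$ gives
\[
\langle\sqrt{g_\rho}\rangle=\frac1\pi\int_0^\pi\frac{2\sqrt\rho\sin(\omega/2)\,d\omega}{\sqrt{(1+\rho)^2-4\rho\cos^2(\omega/2)}}
=\frac2\pi\arcsin\frac{2\sqrt\rho}{1+\rho}=\frac4\pi\arctan\sqrt\rho .
\]
Put $u=\sqrt{g_\rho}\,\langle\sqrt{g_\rho}\rangle/\langle g_\rho\rangle$. Then
\begin{equation}\label{eq:u}
\langle u\rangle=\langle u^2\rangle=1-\delta(\rho),\qquad\langle(1-u)^2\rangle=\delta(\rho),\qquad0\le u\le4/\pi .
\end{equation}

\emph{Part (a).} Let $\tilde A=\Lambda_{\rho_0}^{1/2}A\Lambda_{\rho_0}^{1/2}$. For $\theta\in\Theta(\tilde A)$, completing the square gives
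\[
\Phi_{\tilde A}(\theta)=\min_B\bigl\{\|I-B\|_F^2+\theta\tr(B^T\tilde AB)\bigr\},
\]
where $B$ ranges over all $n\times n$ matrices. Hence $d(\tilde A)\le\|I-B\|_F^2$ whenever $\tr(B^T\tilde AB)\le0$.

For bounded, real, even $\psi$, define $S(\psi)=\Lambda_{\rho_0}^{-1/2}T_n(\psi f_{\rho_0})\Lambda_{\rho_0}^{-1/2}$. This matrix represents multiplication by $\psi$ on $L^2(f_{\rho_0}d\omega/2\pi)$, compressed to the span of $e^{it\omega}$, $1\le t\le n$. Therefore $S(u)^2\preceq S(u^2)$. The square root is operator monotone, so $B:=S(u^2)^{1/2}\succeq S(u)$.

By \eqref{eq:difference}, $\tr(B\tilde AB)=\tr\{AT_n(u^2f_{\rho_0})\}$ is a positive multiple of $B_A(\rho_0)-B_A(\rho)\le0$. Thus
\[
d_{\rho_0}(A)\le n-2\tr B+\tr S(u^2)\le\tr S\bigl((1-u)^2\bigr).
\]
Compute the last trace in the orthonormal basis of innovations. It consists of $e^{i\omega}/\langle f_{\rho_0}\rangle^{1/2}$ and the functions $(e^{it\omega}-\rho_0e^{i(t-1)\omega})/(1-\rho_0)$ for $2\le t\le n$. Each of the latter has squared modulus $1/f_{\rho_0}$. By \eqref{eq:u},
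\[
\tr S\bigl((1-u)^2\bigr)=(n-1)\delta(\rho)+\frac{\langle(1-u)^2f_{\rho_0}\rangle}{\langle f_{\rho_0}\rangle}\le n\delta(\rho)+1 .
\]

\emph{Part (b).} Fix $0<\eta<\min\{\varepsilon,\delta(\rho)\}$, and put $u_\eta=(u^2+\eta^2)^{1/2}$ and $K_\eta=1/u_\eta-1$. These functions are smooth. Since $\langle u_\eta\rangle\le1-\delta(\rho)+\eta<1$, Jensen's inequality gives $\langle K_\eta\rangle>0$. Also,
\[
\langle K_\eta u^2\rangle<\langle u\rangle-\langle u^2\rangle=0,
\]
so $\langle K_\eta g_\rho\rangle<0$. On $[0,\pi]$, the function $K_\eta$ decreases and changes sign once. For $0<\rho'\le\rho$, the ratio $g_{\rho'}/g_\rho$ is positive and nondecreasing there. If $c_1$ is its value at the sign change, then $K_\eta g_{\rho'}\le c_1K_\eta g_\rho$. Hence $\langle K_\eta g_{\rho'}\rangle<0$.

Let $N=n-1$, and let $Q$ be the $N\times n$ matrix that maps $y$ to the vector with entries $(y_t-\rho_0y_{t-1})/(1-\rho_0)$, $2\le t\le n$. With $M$ now of order $N$, define
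\[
A_0=\frac{MT_N(K_\eta)M}{N\langle K_\eta\rangle},\qquad A=Q^TA_0Q .
\]
Then $A\one=0$ and $Q\Lambda_{\rho'}Q^T=T_N(f_{\rho'}/f_{\rho_0})$. The symbols have absolutely summable Fourier coefficients, and centering changes $\tr(A\Lambda_{\rho'})$ by $O(1/n)$. Therefore
\[
B_A(\rho')\to\frac{\langle K_\eta(f_{\rho'}/f_{\rho_0}-1)\rangle}{\langle K_\eta\rangle}.
\]
The limit is zero at $\rho'=\rho_0$. By \eqref{eq:difference} applied to $\rho'$, it is positive for $\rho_0<\rho'\le\rho$.

Finally, $Q\Lambda_{\rho_0}^{1/2}$ has orthonormal rows, so $d_{\rho_0}(A)=d(A_0)$. The matrix $I+MT_N(K_\eta)M$ fixes $\one$, and on $\one^\perp$ it is a compression of multiplication by $1/u_\eta$. It is thus positive definite. For a positive definite operator, the inverse of a compression is at most the compression of the inverse. So the inverse of this matrix has trace at most $1+N\langle u_\eta\rangle$, and
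\[
d(A_0)\ge N-1-N\langle u_\eta\rangle\ge N\{\delta(\rho)-\eta\}-1 .
\]
This proves (b).\qed

\end{document}
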